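# STABLE NON LINEAR DENSITY ESTIMATION ON THE REAL LINE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Replacing one of $n$ observations moves a histogram by at most $2/n$ in $\mathbb L^1$. We ask whether a spatially adaptive estimator can have this order of stability. We construct a non linear multiwavelet estimator that moves by $\mathcal O(1/n)$ on every sample. It attains the minimax $\mathbb L^1$ rates on Sart's Besov classes with dominated tails, adaptively up to any smoothness fixed in advance and with no logarithmic loss. It also converges for every density. By contrast, no rule that keeps or discards coefficients in Sart's wavelet bases has both this stability and these rates. In the spline bases other than Haar, Sart's estimator even diverges for some monotone densities.

*Date:* January, 2027. *Mathematics Subject Classification.* 62G05, 62G07, 62G35.

*Key words and phrases.* Besov classes, bounded differences, minimax rates, stability, wavelet methods.

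## 1. INTRODUCTION.

Let $X_1,\dots,X_n$ be independent real random variables with an unknown density $f$. We measure the error of an estimator $\tilde f$ in $\mathbb L^1$. Besides its risk, we are interested in its *sensitivity*
$$\Delta_n(\tilde f)=\sup_{x,x'}\|\tilde f_x-\tilde f_{x'}\|_1,$$
where $x,x'$ run over the pairs of samples of size $n$ that differ in one entry. We call $\tilde f$ *stable* if $\Delta_n(\tilde f)=\mathcal O(1/n)$. No smaller order is compatible with consistency.

Histograms, kernel estimators and linear wavelet estimators with a non random resolution are stable. Much of their $\mathbb L^1$ theory reflects this fact. Their loss stays within $\mathcal O(n^{-1/2})$ of its mean whatever $f$ [Dev91], and they converge for all densities when the resolution is suitably chosen [Dev83, CR05].

These estimators do not adapt to inhomogeneous smoothness, which calls for non linear methods [DJKP96]. On the real line the tails of $f$ matter as well [GL14]. Sart [Sar23] found the exact minimax $\mathbb L^1$ rates under a Besov condition, with indices $p>0$ and $\alpha>(1/p-1)_+$, together with a tail dominance condition. He attained them with one fast procedure that selects wavelet coefficients. His general risk bound requires $f\in\mathbb L^q$ for some $q>1$, and therefore does not cover every density.

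This raises the question studied here: *must stability be given up in order to attain these rates?*

It must if one proceeds by selection. When $p<1$, every rate optimal rule that keeps or discards empirical coefficients in Sart's bases has a sensitivity at least of order $n^{-(\alpha+1)/(2\alpha+1)}$. Universal consistency can be lost too. In the spline bases other than Haar, the loss of Sart's estimator tends to infinity almost surely for a fixed density that is monotone on its compact support.

Our main result is that stability is nevertheless free. For each integer $r\ge1$, we construct an estimator $\hat f$ with the following properties.

- It is a Lipschitz function of the empirical measure, and $\Delta_n(\hat f)\le 2r(6r+1)/n$.
- It satisfies the risk bound of [Sar23, Theorem 2] on all the classes considered there with $\alpha<r$. This includes the dependence on the radii and the logarithms at the boundary.
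- It converges almost surely for every density, and its loss has Gaussian fluctuations at scale $n^{-1/2}$. Changing $m$ observations in an arbitrary way moves it by $\mathcal O(m/n)$.

The estimator is computed by one pass through a dyadic tree. Its analysis also yields the minimax rates in $n$ on the weak Besov classes with $p=1$, which are left out in [Sar23].

Stability as a constraint in minimax theory is studied in [CLB26], for mean estimation and pointwise regression, where it can slow the rates down. Robust and adaptive piecewise polynomial density estimators are available, see [ADLS17, HJOR20, BHM22]. Their guarantees control the distance to $f$, and so allow one observation to move the estimate by as much as the estimation error. We know of no earlier stable estimator that is rate optimal for $p<1$, even on a compact interval.

Several ingredients of the construction have precedents. The underlying basis is that of Alpert [Alp93]. Tree structured rules appear in [Don97, Eng97], and averages over pruned trees in [WST95]. Penalties proportional to the square root of the local mass are used in [SN06, HJOR20], with logarithmic factors. Shrinking nested groups from the leaves to the root comes from [JMOB11], and our shrinkage function is a radial version of the one in [Cha09]. A sensitivity that does not grow with the depth of a tree is obtained, for differential privacy, in [ZXX16]. What we add is a choice of norm and exponent for which the recursion is Lipschitz in $\mathbb L^1$ at any depth, while its bias remains small enough for the exact rates.

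The estimator is defined in Section 2 and the results are stated in Section 3. Section 4 proves the stability and the upper bounds. The negative results are proved in the appendices. We assume $n\ge2$. The values of $c,C$ may vary between occurrences, and an integrable function is identified with the measure of which it is the density.

## 2. ESTIMATION PROCEDURE

**2.1. Local projections.** Fix an integer $r\ge1$ and put
$$a=\frac{2r}{2r+1},\qquad L=\frac{r(1+2a)}{1-a}=r(6r+1).$$
For $j\ge0$, let $\mathcal D_j$ be the set of intervals $[k2^{-j},(k+1)2^{-j})$, $k\in\mathbb Z$. We call $j$ their level. The two halves of $I$ are $I_-$ and $I_+$. The space $\mathcal P_I$ consists of the functions that are polynomial of degree less than $r$ on $I$ and vanish elsewhere.

Let $q_{I,0},\dots,q_{I,r-1}\in\mathcal P_I$ be the Legendre polynomials of $I$, normalized to have supremum norm 1. For $I\in\mathcal D_j$ and a finite signed measure $\mu$, set
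$$\Pi_I\mu=2^j\sum_{l<r}(2l+1)\Big(\int q_{I,l}\,d\mu\Big)q_{I,l}.$$
This extends the orthogonal projection on $\mathcal P_I$. The Cauchy–Schwarz inequality and the identity $\sum_{l<r}(2l+1)=r^2$ give
$$\|\Pi_I\mu\|_1\le\Big[\sum_{l<r}(2l+1)\Big(\int q_{I,l}\,d\mu\Big)^2\Big]^{1/2}\le r|\mu|(I).\tag{1}$$

**2.2. Outline.** This paragraph is only a guide to the definition. An observation enters a wavelet expansion at every level, each time with an $\mathbb L^1$ norm of order $1/n$. In a linear estimator these contributions telescope. They still do when the terms are multiplied by weights that decrease from each interval to its halves.

Adaptation forces the weights to depend on the data, however, and one observation may affect all the weights on its branch. We therefore shrink the whole detail $u$ carried by an interval at once, removing a fraction $\pi=(t/\|u\|_1)^a$ of it. A perturbation coming from finer levels is damped by the factor $1-\pi$, while the resulting change in $\pi$ returns at most a fraction $a\pi$ of it. Since $a<1$, perturbations cannot accumulate. The price is a bias $t^a\|u\|_1^{1-a}$ in place of the bias $t$ of soft thresholding. It is harmless at smoothness $\alpha$ when $a>2\alpha/(2\alpha+1)$.

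**2.3. The estimator.** Let $J=\lceil(\log n)^{3/2}\rceil$. Consider a finite signed measure $\mu$ and non-negative thresholds $t=(t_I)$. We define functions $G_I=G_I(\mu,t)$, starting from $G_I=\Pi_I\mu$ at level $J$. At the levels $J-1,\dots,0$, we set
$$u_I=G_{I_-}+G_{I_+}-\Pi_I\mu,\qquad \pi_I=\Big(\frac{t_I}{\max\{t_I,\|u_I\|_1\}}\Big)^a,\qquad G_I=\Pi_I\mu+(1-\pi_I)u_I,\tag{2}$$
with $\pi_I=0$ when $t_I=0$.

Let $\rho>0$ be a constant and $\mu_n=n^{-1}\sum_{i\le n}\delta_{X_i}$. For $\mu\ge0$, put
$$t_I(\mu)=\rho\sqrt{\mu(I)/n},\qquad S(\mu)=\sum_{I\in\mathcal D_0}G_I(\mu,t(\mu)).$$
Our estimator is $\hat f=S(\mu_n)$. Unfolding (2) exhibits it as a shrinkage estimator in Alpert's multiwavelet basis:
$$\hat f=\sum_{I\in\mathcal D_0}\Pi_I\mu_n+\sum_{j<J}\sum_{I\in\mathcal D_j}\Big[\prod_{Q\supseteq I}(1-\pi_Q)\Big](\Pi_{I_-}+\Pi_{I_+}-\Pi_I)\mu_n.$$
It has integral 1 but may take negative values. Replacing it by $\hat f_+/\int\hat f_+$ at most doubles the loss and the sensitivity.

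## 3. THEORETICAL RESULTS.

**3.1. Stability and a general risk bound.** The first result is deterministic.

**Theorem 1.** *For all $\rho>0$ and all finite non-negative measures $\mu,\mu'$,*
$$\|S(\mu)-S(\mu')\|_1\le L\,|\mu-\mu'|(\mathbb R).$$
*In particular, $\Delta_n(\hat f)\le2L/n$.*

The order $1/n$ is optimal, by the coupling argument of [CLB26, Theorem 1]. Samples from two densities $f\neq g$ can be coupled so that they differ in $n\|f-g\|_1/2$ entries on average. If the risk of $\tilde f$ tends to zero at both densities, then $\liminf n\Delta_n(\tilde f)\ge2$. We do not know the smallest constant compatible with the rates below.

For a density $f$ and a dyadic interval $I$, let
$$F_I=\int_If,\qquad \sigma_I=\min\big\{F_I,\sqrt{F_I/n}\big\},\qquad E_I=E_I(f)=\min_{q\in\mathcal P_I}\|f1_I-q\|_1.$$
We have $E_I\le F_I$ and $E_{I_-}+E_{I_+}\le E_I$.

**Theorem 2.** *There is $\bar\rho$, depending only on $r$, such that for $\rho\ge\bar\rho$ and every density $f$, we have $\mathbb E\|\hat f-f\|_1\le CB_n(f)$, where*
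$$B_n(f)=\sum_{I\in\mathcal D_0}\sigma_I+\sum_{j<J}\ \sum_{I\in\mathcal D_j,\,E_I>\sigma_I}\sigma_I^aE_I^{1-a}+\sum_{I\in\mathcal D_J}E_I\tag{3}$$
*and $C$ depends only on $r,\rho$.*

From now on, $\rho\ge\bar\rho$ is fixed. The value of $\bar\rho$ given by the proof is large and is not meant for practical use.

**Corollary 3.** *Let $f$ be any density.*

1. *We have $\mathbb E\|\hat f-f\|_1\le\inf_g\{(L+1)\|f-g\|_1+CB_n(g)\}$, the infimum being over all densities.*
2. *For all $\xi>0$, the loss $\|\hat f-f\|_1$ lies within $L\sqrt{2\xi/n}$ of its mean with probability at least $1-2e^{-\xi}$.*
3. *The loss tends to zero in mean and almost surely.*

**3.2. Classes of functions.** We use the classes of [Sar23]. Let $\phi,\psi,\bar\phi,\bar\psi$ generate a bi-orthogonal wavelet basis of bounded, compactly supported functions [CDF92]. Here $\phi=1_{[0,1)}$, and $\psi$ is a right continuous step function with $r$ vanishing moments. Either $\bar\phi,\bar\psi$ have Lipschitz derivatives of order $r-1$, or the basis is the Haar basis and $r=1$. This basis plays no part in the definition of $\hat f$.

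We adopt the normalization
$$\psi_{j,k}=\psi(2^j\cdot-k),\qquad\bar\psi_{j,k}=2^j\bar\psi(2^j\cdot-k),\qquad b_{j,k}=\int f\psi_{j,k},\qquad\hat b_{j,k}=\int\psi_{j,k}\,d\mu_n.$$
For $p\in(0,\infty]$ and $\alpha\in((1/p-1)_+,r)$, put $\delta=\alpha+1-1/p$. The class $\mathcal B^\alpha_{p,\infty}(R)$ consists of the densities such that $\|b_{j,\cdot}\|_p\le R2^{-j\delta}$ for all $j\ge0$. The larger class $\mathcal{WB}^\alpha_{p,\infty}(R)$ is defined in the same way from the weak norm
$$\|x\|_{p,\infty}=\sup_{t>0}\,t\,\#\{k:|x_k|\ge t\}^{1/p},\qquad \|x\|_{\infty,\infty}=\|x\|_\infty .$$

For $\theta\in[0,1)$, a density belongs to $\mathcal{WT}_\theta(M)$ if, for all $j\ge0$ and $t>0$, at most $M2^{j(1-\theta)}t^{-\theta}$ of the intervals $2^{-j}[k-1/2,k+1/2]$ have mass at least $t$. The case $\theta=0$ corresponds to compact supports, and $\theta>0$ allows tails of order $|x|^{-1/\theta}$. Each $I\in\mathcal D_j$ is covered by two such intervals, so
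$$\#\{I\in\mathcal D_j:F_I\ge t\}\le4M2^{j(1-\theta)}t^{-\theta}.\tag{4}$$

**3.3. Minimax rates.** Set
$$\zeta=\min\Big\{\frac1{2\alpha+1},\frac{1-\theta}{\alpha+1-\theta/p}\Big\},\qquad\varepsilon_n=\big(RM^{\delta/(1-\theta)}n^{-\alpha}\big)^{\zeta}.$$
The two terms of the minimum agree when $\theta$ equals $\theta_0=\alpha/(2\alpha+1-1/p)$. Let $\ell_n=\log n$ if $\theta=\theta_0$, and $\ell_n=1$ otherwise.

**Theorem 4.** *Let $p\in(0,\infty]$, $\alpha\in((1/p-1)_+,r)$, $\theta\in[0,1)\cap[0,p]$, $R>0$ and $M\ge1$. For $n\ge n_0$,*
$$\sup_{f\in\mathcal{WB}^\alpha_{p,\infty}(R)\cap\mathcal{WT}_\theta(M)}\mathbb E\|\hat f-f\|_1\le C\big[\ell_n\varepsilon_n+Mn^{-(1-\theta)}\big].\tag{5}$$
*If $p=1$, $\theta=1/2$ and the supremum is restricted to $\mathcal B^\alpha_{1,\infty}(R)$, then $\ell_n$ can be replaced by $(\log n)^{2\alpha/(2\alpha+1)}$. The constant $C$ depends only on $\alpha,p,\theta,r,\rho$ and the basis. The integer $n_0$ may also depend on $R,M$.*

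The last term of (5) is negligible unless $\alpha\zeta=1-\theta$. These are therefore the bounds of [Sar23, Theorem 2]. For $\theta>0$ and $R,M,n$ large enough, Proposition 3 of that paper gives matching lower bounds on $\mathcal B^\alpha_{p,\infty}(R)\cap\mathcal{WT}_\theta(M)$. For $\theta=0$, the rate is the classical $n^{-\alpha/(2\alpha+1)}$.

Only the weak class with $p=1$ and $\theta=1/2$ is not settled by these lower bounds. Its larger logarithm is necessary, so the weak and strong classes have different rates at this point.

**Proposition 5.** *Let $\alpha\in(0,r)$. For $R,M,n$ large enough, the minimax $\mathbb L^1$ risk on $\mathcal{WB}^\alpha_{1,\infty}(R)\cap\mathcal{WT}_{1/2}(M)$ is at least $c\,n^{-\alpha/(2\alpha+1)}\log n$.*

**3.4. About the selection of coefficients.** We call $\tilde f$ a *selection estimator* if it is a non randomized function of the sample and $\int\tilde f\psi_{j,k}\in\{0,\hat b_{j,k}\}$ for all $j\ge0$, $k\in\mathbb Z$. The choice may depend on the whole sample in any way. This covers hard thresholding by terms, by blocks or along trees, as well as the procedure of [Sar23].

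**Proposition 6.** *Let $p<1$, $\alpha\in(1/p-1,r)$, and let $R,M$ be large enough. Suppose that a selection estimator $\tilde f$ has maximal risk $\mathcal O(n^{-\alpha/(2\alpha+1)})$ on $\mathcal B^\alpha_{p,\infty}(R)\cap\mathcal{WT}_0(M)$. Then, for some $c>0$ and all large $n$,*
$$\Delta_n(\tilde f)\ge c\,n^{-(\alpha+1)/(2\alpha+1)}.$$

The next result shows that a restriction such as $f\in\mathbb L^q$ is needed for the convergence of Sart's estimator. It rests on a familiar feature of $\mathbb L^1$: deleting terms from the expansion of a narrow peak can greatly increase its norm.

**Proposition 7.** *Suppose that, on some open interval, two integer translates of $\psi$ are equal to constants $v_1,v_2$ with $|v_1|>|v_2|>0$. Let $\tilde f$ be the estimator of [Sar23, Section 2.3], with any fixed positive tuning constants. For each $\kappa\in(0,1)$, there is a density $f$, supported and decreasing on a bounded interval, such that almost surely*
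$$\liminf_{n\to\infty}\ n^{-(1-\kappa)/(1+\kappa)}\|\tilde f-f\|_1>0.$$

The assumption holds for the spline bases of [CDF92] with $\phi=1_{[0,1)}$, except the Haar basis. In the first of them, for instance, the values of $\psi$ on consecutive half-unit intervals are proportional to $-1,-1,8,-8,1,1$.

**3.5. Computational complexity.** We count the $\mathbb L^1$ norm of a polynomial of degree less than $r$ on an interval as one operation. If $I$ contains no observation, then $G_I=0$. If it contains $N_I$ observations, then $G_I$ has at most $1+JN_I$ polynomial pieces. Once the sample is sorted, each level of (2) thus costs $\mathcal O(nJ)$ operations. The total is $\mathcal O(n\log^3n)$ on every sample.

## 4. PROOFS OF THEOREMS 1, 2 AND 4.

**4.1. Proof of Theorem 1.** Note that $G_I(\mu,t)$ depends on $\mu$ only through its restriction to $I$.

**Lemma 1.** *For every finite signed measure $\mu$ and all thresholds $t$:*

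1. *$\|G_I\|_1\le r|\mu|(I)$ and $\|u_I\|_1\le2r|\mu|(I)$;*
2. *$G_I(\mu+q,t)=G_I(\mu,t)+q$ for all $q\in\mathcal P_I$;*
3. *$\|\pi_Iu_I\|_1\le t_I^a\|u_I\|_1^{1-a}$ and $\|G_I-\Pi_I\mu\|_1\le(\|u_I\|_1-t_I)_+$.*

*Proof of Lemma 1.* We have
$$G_I=(1-\pi_I)(G_{I_-}+G_{I_+})+\pi_I\Pi_I\mu.\tag{6}$$
The first point follows from (1) and (6) by induction from level $J$. The second also follows by induction, since adding $q$ leaves $u_I$ unchanged. For the third, note that $\|\pi_Iu_I\|_1$ equals $\|u_I\|_1$ when $\|u_I\|_1\le t_I$, and equals $t_I^a\|u_I\|_1^{1-a}\ge t_I$ otherwise. $\square$

**Lemma 2.** *The inequality $\|G_I(\mu,t)-G_I(\mu',t')\|_1\le L|\mu-\mu'|(I)$ holds in each of the following cases:*

- *(a) $\mu,\mu'$ are signed and $t=t'$;*
- *(b) $\mu,\mu'$ are non-negative, $t=t(\mu)$ and $t'=t(\mu')$.*

*Proof of Lemma 2.* At level $J$, this follows from (1). Suppose that it holds for $I_-$ and $I_+$. Put $D=|\mu-\mu'|(I)$ and $\mu_s=(1-s)\mu+s\mu'$ for $s\in[0,1]$. Use the thresholds $t$ in case (a) and $t(\mu_s)$ in case (b). All the terms of (2) become functions of $s$ with values in finite dimensional spaces. A dot denotes the derivative in $s$.

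By the induction hypothesis, $v=G_{I_-}+G_{I_+}$ is $LD$-Lipschitz in $s$. Hence $u_I$ is $(L+r)D$-Lipschitz. The product $\pi_Iu_I$ is a continuous function of $(u_I,t_I)$, including at $t_I=0$ by Lemma 1. So $G_I$ is continuous on $[0,1]$.

On $(0,1)$, the threshold $t_I$ is either identically zero or positive and smooth. In the first case $G_I=v$ and there is nothing to prove. In the second case, $\pi_I$ is locally Lipschitz. Its derivative vanishes almost everywhere on $\{\pi_I=1\}$. Logarithmic differentiation on the complement gives, almost everywhere,
$$|\dot\pi_I|\,\|u_I\|_1\le a\pi_I\big(\|\dot u_I\|_1+\|u_I\|_1|\dot t_I|/t_I\big).$$
In case (a), $\dot t_I=0$. In case (b), $|\dot t_I|/t_I\le D/(2\mu_s(I))$ and $\|u_I\|_1\le2r\mu_s(I)$. In both cases, the right-hand side is at most $a\pi_I(L+2r)D$. Differentiating (6), we get
$$\|\dot G_I\|_1\le(1-\pi_I)LD+\pi_IrD+a\pi_I(L+2r)D=LD,$$
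because $(1-a)L=r(1+2a)$. It remains to integrate over $s$. $\square$

Theorem 1 follows by summing case (b) over $I\in\mathcal D_0$.

**4.2. Proof of Theorem 2.** Extend the sample to an infinite independent sequence, and let $N$ be an independent Poisson variable with mean $n$. Put $\mu=n^{-1}\sum_{i\le N}\delta_{X_i}$. Theorem 1 and the inequality $\sigma_I\ge F_I/\sqrt n$ give
$$\mathbb E\|S(\mu)-\hat f\|_1\le L\,\mathbb E|N-n|/n\le Ln^{-1/2}\le L\sum_{I\in\mathcal D_0}\sigma_I.$$
It is therefore enough to study $S(\mu)$. In this section we write
$$t=t(\mu),\quad g_I=G_I(\mu,t),\quad\nu=\mu-f,\quad N_I=n\mu(I),\quad m_I=nF_I.$$

The measure $n\mu$ is a Poisson process with intensity $nf$. Let $h$ satisfy $|h|\le1_I$. Bounds on the first two moments give $\mathbb E|\int h\,d\nu|\le2\sigma_I$ and $\mathbb E\sqrt{N_I}\le\min\{m_I,\sqrt{m_I}\}$. With (1), this yields
$$\mathbb E\|\Pi_I\nu\|_1\le C\sigma_I,\qquad\mathbb E\,t_I\le\rho\sigma_I.\tag{7}$$
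Moreover, $\log\mathbb E\exp(zn\int h\,d\nu)\le m_I(e^{|z|}-1-|z|)$ for real $z$. Hence, if $m_I\ge1$ and $x>0$,
$$\mathbb E\exp\Big(\frac{xn}{\sqrt{m_I}}\Big|\int h\,d\nu\Big|\Big)\le2\exp(e^x).\tag{8}$$

**Lemma 3.** *There are $c_0>0$ and $\lambda\in(0,1)$, depending only on $r$, such that $E_Q\le c_0F_Q$ implies $F_{Q_\pm}\le\lambda^2F_Q$.*

*Proof of Lemma 3.* By equivalence of norms and scaling, there is $c\in(0,1/2]$ such that $\|q1_{Q_\pm}\|_1\ge c\|q\|_1$ for all $q\in\mathcal P_Q$. Taking for $q$ a best approximation of $f1_Q$, we get $F_{Q_\pm}\ge c(F_Q-E_Q)-E_Q$. This is at least $cF_Q/2$ if $c_0=c/4$. We may thus take $\lambda^2=1-c/2$. $\square$

The next lemma shows that the thresholds need no logarithmic factor.

**Lemma 4.** *There is $\bar\rho$, depending only on $r$, such that for $\rho\ge\bar\rho$ and every $I$ of level at most $J$,*
$$\mathbb E\|g_I-f1_I\|_1\le C(E_I+\sigma_I).$$

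*Proof of Lemma 4.* If $m_I<1$, Lemma 1 bounds the left-hand side by $(r+1)F_I=(r+1)\sigma_I$. We assume that $m_I\ge1$.

For dyadic $Q\subseteq I$, put $Z_Q=n\|G_Q(\nu,t)-\Pi_Q\nu\|_1$. Let $q\in\mathcal P_I$ be a best approximation of $f1_I$. We compare $G_I(\nu+f,t)$ with $G_I(\nu+q,t)=G_I(\nu,t)+q$ by means of Lemma 2(a). This gives
$$\|g_I-f1_I\|_1\le(L+1)E_I+\|\Pi_I\nu\|_1+Z_I/n.\tag{9}$$
We have $Z_Q=0$ at level $J$. At the other levels, Lemma 1 gives
$$Z_Q\le2r(N_Q+m_Q),\qquad Z_Q\le\big(Z_{Q_-}+Z_{Q_+}+\xi_Q-\rho\sqrt{N_Q}\big)_+,\tag{10}$$
where $\xi_Q=n\|(\Pi_{Q_-}+\Pi_{Q_+}-\Pi_Q)\nu\|_1$.

Let $K=2(2r+e^{2r})$ and $m_0=(\rho/K)^2$. We take $\bar\rho$ large enough to ensure $m_0\ge\lambda^{-2}$. Starting from $I$, we split an interval $Q$ whenever its level is less than $J$, $m_Q\ge m_0$ and $E_Q\le c_0F_Q$. This produces a finite, non random tree. A terminal interval is called *light* if $m_Q<m_0$, and *rough* if $E_Q>c_0F_Q$. Any other terminal interval has level $J$.

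Set $Y_Q=2r(N_Q+m_Q)$ on the light intervals and $Y_Q=0$ on the other terminal intervals. On the intervals that were split, set
$$Y_Q=\big(Y_{Q_-}+Y_{Q_+}+\xi_Q-\rho\sqrt{N_Q}\big)_+.$$
By (10) and induction, $Z_I\le Y_I+\sum_{Q\text{ rough}}Z_Q$. The rough intervals are disjoint, so
$$\sum_{Q\text{ rough}}\mathbb EZ_Q\le4r\sum_{Q\text{ rough}}m_Q\le\frac{4rn}{c_0}\sum_{Q\text{ rough}}E_Q\le\frac{4rn}{c_0}E_I.\tag{11}$$

Put $s_Q=\sqrt{\max\{m_Q,1\}}$. We claim that every interval of the tree satisfies
$$\mathbb E\exp(Y_Q/s_Q)\le e^{\rho/2}.\tag{12}$$
If $Q$ is light, the logarithm of the left-hand side is
$$2rm_Q/s_Q+m_Q(e^{2r/s_Q}-1)\le(K/2)\,m_Q/s_Q\le(K/2)\sqrt{m_0}=\rho/2.$$
The claim is trivial for the other terminal intervals.

Suppose now that $Q$ was split and that its halves satisfy (12). Lemma 3 and $m_Q\ge\lambda^{-2}$ give $s_{Q_\pm}\le\lambda s_Q$. We also have $\sqrt{N_Q}\ge s_Q-|N_Q-m_Q|/s_Q$ and $\rho\le Ks_Q$. Therefore,
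$$\frac{Y_Q}{s_Q}\le\Big(\lambda\Big[\frac{Y_{Q_-}}{s_{Q_-}}+\frac{Y_{Q_+}}{s_{Q_+}}\Big]+W-\rho\Big)_+,\qquad W=\frac{\xi_Q+K|N_Q-m_Q|}{s_Q}.$$
By (1), $W$ is at most a constant times a sum of $3r+1$ variables of the form $n|\int h\,d\nu|/\sqrt{m_Q}$ with $|h|\le1_Q$. Hölder's inequality and (8) thus give $(\mathbb Ee^{W/(1-\lambda)})^{1-\lambda}\le C_1$, where $C_1$ depends only on $r$.

The variables $Y_{Q_-}$ and $Y_{Q_+}$ are independent, since they depend on the process in disjoint intervals. Another application of Hölder's inequality yields
$$\mathbb E\exp(Y_Q/s_Q)\le1+e^{-\rho}\big(e^{\rho/2}e^{\rho/2}\big)^\lambda C_1\le1+C_1.$$
This proves (12) if $\bar\rho\ge2\log(1+C_1)$.

By Jensen's inequality, $\mathbb EY_I\le\rho\sqrt{m_I}/2=\rho n\sigma_I/2$. The lemma follows from (7), (9) and (11). $\square$

*Proof of Theorem 2.* Let $\mathcal T$ be the set of intervals $I$ of level less than $J$ such that $E_Q>\sigma_Q$ for $Q=I$ and for all its ancestors. This set is finite, because $E_I>\sigma_I$ forces $F_I>1/n$. Let $\mathcal L$ be the set of intervals outside $\mathcal T$ that have level 0 or whose parent is in $\mathcal T$. It is a partition of $\mathbb R$. Since $g_I=g_{I_-}+g_{I_+}-\pi_Iu_I$,
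$$S(\mu)-f=\sum_{I\in\mathcal L}(g_I-f1_I)-\sum_{I\in\mathcal T}\pi_Iu_I.$$

Let $I\in\mathcal T$. We have $\|\Pi_If-f1_I\|_1\le(r+1)E_I$ by (1). Together with (7) and Lemma 4 applied to $I_\pm$, this gives $\mathbb E\|u_I\|_1\le C(E_I+\sigma_I)\le2CE_I$. By Lemma 1 and Hölder's inequality,
$$\mathbb E\|\pi_Iu_I\|_1\le(\mathbb Et_I)^a(\mathbb E\|u_I\|_1)^{1-a}\le C\sigma_I^aE_I^{1-a}.$$

Let $I\in\mathcal L$. Its contribution is at most $C(E_I+\sigma_I)$, and $E_I\le\sigma_I$ unless $I$ has level $J$. If $I\notin\mathcal D_0$, its parent $Q$ lies in $\mathcal T$, and $\sigma_I\le\sigma_Q\le\sigma_Q^aE_Q^{1-a}$. Summing these bounds gives the theorem. $\square$

*Proof of Corollary 3.* Couple the sample with a sample from $g$, so that corresponding entries differ with probability $\|f-g\|_1/2$. By Theorem 1, the two estimates are at expected distance at most $L\|f-g\|_1$. Theorem 2 applied to $g$ gives the first point. The second is the bounded differences inequality [McD89] with increments $2L/n$.

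If $g$ is a compactly supported dyadic histogram, only finitely many $E_I(g)$ are non-zero, and $B_n(g)\to0$. Such histograms are dense among densities, so the risk tends to zero. The second point and the Borel–Cantelli lemma give almost sure convergence. $\square$

**4.3. Proof of Theorem 4: intermediate lemmas.** The parameters are those of Theorem 4, and $f\in\mathcal{WT}_\theta(M)$. Fix $\alpha'\in(\alpha,r)$ and put $\delta'=\alpha'+1-1/p$.

**Lemma 5.** *If $f\in\mathcal{WB}^\alpha_{p,\infty}(R)$, then $E_I\le e_I+e_I'$ for non-negative numbers that satisfy, for all $j\ge0$,*
$$\|(e_I)_{I\in\mathcal D_j}\|_{p,\infty}\le CR2^{-j\delta},\qquad\|(e'_I)_{I\in\mathcal D_j}\|_{p,\infty}\le CM^{1/p}2^{-j\delta'}.$$
*If $p=1$ and $f\in\mathcal B^\alpha_{1,\infty}(R)$, the first bound holds for the $\ell^1$ norm.*

*Proof of Lemma 5.* The wavelet expansion of $f$ converges in $\mathbb L^1$ [Sar23, Appendix H], and $E_I(\cdot)$ is a continuous seminorm on $\mathbb L^1$. We may therefore take
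$$e_I=\sum_{i\ge0}e_I^{(i)},\qquad e_I^{(i)}=\sum_kE_I(\bar\psi_{i,k})|b_{i,k}|,\qquad e_I'=\sum_kE_I(\bar\phi(\cdot-k))F_{[k,k+1)}.$$

Consider the matrix $(E_I(\bar\psi_{i,k}))$, with rows $I\in\mathcal D_j$ and columns $k\in\mathbb Z$. By Taylor's formula, its entries are at most $C2^{-(r+1)(j-i)_+}$. In the Haar case they vanish for $j>i$. There are at most $C2^{(i-j)_+}$ non-zero entries in each row and $C2^{(j-i)_+}$ in each column. For $0<s\le\infty$, its norm on $\ell^s$ is thus at most
$$C2^{(i-j)(1-1/s)_+}\ \text{ if } i\ge j,\qquad C2^{-(j-i)(r+1-1/s)}\ \text{ if } i<j.$$
When $p<\infty$, we use real interpolation between two exponents close to $p$ [BL76, Section 5.3]. For any $\eta>0$, the norm on $\ell^{p,\infty}$ is then at most $C_\eta2^{\eta|i-j|}$ times the above bound at $s=p$.

Since $\delta>(1-1/p)_+$ and $\alpha<r$, a small $\eta$ gives
$$\|(e_I^{(i)})_{I\in\mathcal D_j}\|_{p,\infty}\le CR2^{-j\delta}2^{-c|i-j|}.$$
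If $e_I\ge t$, then $e_I^{(i)}\ge c't2^{-c|i-j|/2}$ for some $i$. A union bound proves the first inequality. For $p=\infty$, and for the strong $\ell^1$ norm, the triangle inequality suffices.

Finally, (4), $F_I\le1$ and $\theta\le p$ give $\|(F_I)_{I\in\mathcal D_0}\|_{p,\infty}\le(4M)^{1/p}$. The same matrix bound, with $i=0$ and $\eta=r-\alpha'$, proves the second inequality. $\square$

**Lemma 6.** *Suppose that $0\le e_I\le F_I$ and $\|(e_I)_{I\in\mathcal D_j}\|_{p,\infty}\le R2^{-j\delta}$ for all $j\ge0$. For $n$ large enough,*
$$\Sigma:=\sum_{I:\,e_I>\sigma_I}\sigma_I^ae_I^{1-a}\le C\ell_n\varepsilon_n.$$
*If $p=1$, $\theta=1/2$ and the assumption holds for the $\ell^1$ norm, then $\ell_n$ can be replaced by $(\log n)^{2\alpha/(2\alpha+1)}$.*

*Proof of Lemma 6.* Every interval in the sum has $F_I>1/n$ and $\sigma_I=\sqrt{F_I/n}$. Let $w_1=1-a$, and choose $w_2$ such that
$$w_1<\frac1{2\alpha+1}<w_2<\min\{p,1\}.$$
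This is possible because $\alpha<r$ and $p>1/(\alpha+1)$. Each term of $\Sigma$ is at most $\sigma_I^{1-w}e_I^w$ for $w\in\{w_1,w_2\}$. We shall use that, for $x,y>0$,
$$\sum_{j\in\mathbb Z}\min_{w\in\{w_1,w_2\}}(x2^{j/2})^{1-w}(y2^{-j\alpha})^w\le C\,(x^{2\alpha}y)^{1/(2\alpha+1)}.\tag{13}$$
Indeed, the term increases geometrically in $j$ for $w_1$ and decreases geometrically for $w_2$. The two agree when $x2^{j/2}=y2^{-j\alpha}$.

For $h\in2^{\mathbb Z}$, let $\Sigma_{j,h}$ be the contribution of the intervals $I\in\mathcal D_j$ with $h/2<2^jF_I\le h$. By (4) and $\int f=1$, their number is at most $C2^jV$, where $V=\min\{Mh^{-\theta},h^{-1}\}$.

First, $\Sigma_{j,h}=0$ unless $2^j<nh$. As $e_I\le h2^{-j}$, we have $\Sigma_{j,h}\le ChV(2^j/(nh))^{a/2}$. Hence $\sum_j\Sigma_{j,h}\le ChV$.

Second, the $k$-th largest $e_I$ at level $j$ is at most $R2^{-j\delta}k^{-1/p}$. For $w\in\{w_1,w_2\}$, it follows that
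$$\Sigma_{j,h}\le C\Big(\frac{h}{n2^j}\Big)^{(1-w)/2}(R2^{-j\delta})^w(2^jV)^{1-w/p}=C\Big(V\sqrt{\frac{h2^j}n}\Big)^{1-w}\big(RV^{1-1/p}2^{-j\alpha}\big)^w.$$
We apply (13) and combine the two bounds:
$$\sum_j\Sigma_{j,h}\le ChV\min\{1,z^{1/(2\alpha+1)}\},\qquad z=RV^{-1/p}h^{-\alpha-1}n^{-\alpha}.\tag{14}$$

Write $h=yM^{-1/(1-\theta)}$ and $z_0=RM^{\delta/(1-\theta)}n^{-\alpha}$. We take $n$ so large that $z_0\le1$. For $y\ge1$, we have $hV=1$ and $z=z_0y^{-\delta}$. These terms add up to at most $Cz_0^{1/(2\alpha+1)}$.

For $y<1$, we have $hV=y^{1-\theta}$ and $z=z_0y^{-(\alpha+1-\theta/p)}$. Put $y_*=z_0^{1/(\alpha+1-\theta/p)}$. The terms with $y\le y_*$ add up to at most $Cy_*^{1-\theta}$. For $y_*<y<1$, the bounds (14) form a geometric progression with at most $C\log n$ terms. Its extreme terms are of orders $y_*^{1-\theta}$ and $z_0^{1/(2\alpha+1)}$, the larger of which is $\varepsilon_n$. Its ratio depends only on $\alpha,p,\theta$, and equals 1 exactly when $\theta=\theta_0$. This proves the first assertion.

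For the second, we group the values $F_I\in(1/n,1]$ dyadically and use (4):
$$\sum_{I\in\mathcal D_j,\,F_I>1/n}\sigma_I\le Cx2^{j/2},\qquad x=Mn^{-1/2}\log n.$$
By Hölder's inequality, level $j$ contributes at most $C(x2^{j/2})^{1-w}(R2^{-j\alpha})^w$ to $\Sigma$. We conclude by (13). $\square$

**4.4. Proof of Theorem 4.** We bound the three terms of (3). By (4), the first is at most
$$CM\sum_{i\ge0}2^{i\theta}\min\{2^{-i},2^{-i/2}n^{-1/2}\}\le CM\big(n^{-(1-\theta)}+n^{-1/2}\log n\big).$$
Here $n^{-1/2}\log n=o(\varepsilon_n)$.

For the second term, take $e_I,e_I'$ from Lemma 5. Apply Lemma 6 to the numbers $E_I1_{e_I\ge e_I'}$, which are at most $\min\{F_I,2e_I\}$. This gives $C\ell_n\varepsilon_n$, with the stated improvement for the strong class. The numbers $E_I1_{e_I<e_I'}$ give $C\ell_n'\varepsilon_n'$, where the primes mean that $(\alpha,R)$ is replaced by $(\alpha',M^{1/p})$. This replacement strictly increases the exponent
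$$\alpha\zeta=\min\Big\{\frac\alpha{2\alpha+1},\frac{\alpha(1-\theta)}{\alpha+1-\theta/p}\Big\},$$
so that $\ell_n'\varepsilon_n'=o(\varepsilon_n)$, unless $\theta=p$ and $\alpha/(2\alpha+1)\ge1-\theta$. In that remaining case, $\ell_n'=1$ and $\varepsilon_n'=Mn^{-(1-\theta)}$.

For the third term, let $\eta>0$, and let $C'$ denote constants that may depend on $R,M$. By (4), the intervals $I\in\mathcal D_J$ with $F_I\le2^{-J(1+\eta)}$ have total mass at most $C'2^{-J\eta(1-\theta)}$. There are at most $C'2^{J(1+\eta\theta)}$ other intervals. By Lemma 5, the $k$-th largest $E_I$ is at most $C'2^{-J\delta}k^{-1/p}$. Therefore,
$$\sum_{I\in\mathcal D_J}E_I\le C'2^{-J\eta(1-\theta)}+C'J\,2^{-J\delta}\,2^{J(1+\eta\theta)(1-1/p)_+}.$$
For small $\eta$, this is at most $C'2^{-cJ}$, which decreases faster than any power of $n$. $\square$

## A. PROOF OF PROPOSITION 5

We use Assouad's lemma in the following form, see [Sar23, Lemma 31]. Let $(f_\omega)$ be densities indexed by a cube $\{0,1\}^D$, with $\|f_\omega-f_{\omega'}\|_1=\sum_kd_k|\omega_k-\omega_k'|$. If neighbouring vertices are at squared Hellinger distance at most $1/(2n)$, then the minimax $\mathbb L^1$ risk is at least $c\sum_kd_k$.

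Let $f_0$ be the Cauchy density. As $f_0^{(r)}$ is integrable and $\psi$ has $r$ vanishing moments, $f_0\in\mathcal B^\alpha_{1,\infty}(C)$. Choose an integer $A$ such that $\bar\psi$ is supported in $(-A/2,A/2)$. Take $2^j\asymp n^{1/(2\alpha+1)}$ and $\eta=\sqrt{2^j/n}\asymp2^{-j\alpha}$. For a small constant $c_1>0$, set
$$f_\omega=f_0+c_1\sum_{2^j\le k\le2^j/\eta}\omega_k\,\frac\eta k\,\bar\psi_{j,Ak}.$$
The terms of the sum have zero integrals and disjoint supports. On the support of the $k$-th term, $f_0\asymp(2^j/k)^2$, while the term is bounded by $Cc_1\eta2^j/k\le Cc_1(2^j/k)^2$.

For small $c_1$, each $f_\omega$ is thus a density between $f_0/2$ and $2f_0$. Being bounded by $x^{-2}$, it belongs to $\mathcal{WT}_{1/2}(C)$ by [Sar23, Proposition 1]. The added coefficients have weak $\ell^1$ norm at most $c_1\eta$, so $f_\omega\in\mathcal{WB}^\alpha_{1,\infty}(C)$.

The squared Hellinger distance between neighbours is at most $Cc_1^2(\eta/k)^22^j(k/2^j)^2=Cc_1^2/n$. Finally, $\sum_kd_k\asymp\eta\log(1/\eta)\asymp n^{-\alpha/(2\alpha+1)}\log n$. $\square$

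## B. PROOF OF PROPOSITION 6

Let $f_0$ be a compactly supported $C^\infty$ density equal to $1/2$ on $[0,1]$. For a large constant $K$, let $j$ be the least integer with $2^j\ge Kn^{1/(2\alpha+1)}$, and put $\sigma=(n2^j)^{-1/2}$. Let $\mathcal K$ be the set of $k$ such that $\psi_{j,k}$ is supported in $[0,1]$. For large $n$, it has at least $2^{j-1}$ elements. We suppose that $\|\psi\|_\infty\Delta_n(\tilde f)<\sigma$ for arbitrarily large $n$ and derive a contradiction.

For $k\in\mathcal K$, let $\Omega_k$ be the set of samples with distinct entries such that $\hat b_{j,k}\ge\sigma$. Any two of them are connected within $\Omega_k$ by single replacements. Indeed, their entries can be moved, one at a time, to the same $n$ new points of an interval where $\psi_{j,k}$ is maximal. A replacement changes $\int\tilde f\psi_{j,k}$ by less than $\sigma$. Hence this coefficient is either kept throughout $\Omega_k$ or discarded throughout $\Omega_k$.

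Suppose that it is discarded for some $k\in\mathcal K$. Let $\chi$ be a $C^\infty$ density supported where $\psi$ is maximal, and put
$$f=(1-\eta)f_0+\eta2^j\chi(2^j\cdot-k),\qquad\eta=2^{-j\delta}.$$
At level $i$, the coefficients of the last term have $\ell^p$ norm at most $C\eta2^{-(i-j)_+(r+1-1/p)}\le C2^{-i\delta}$. So $f$ belongs to the class if $R,M$ are large enough. We have $b_{j,k}=\eta\max\psi$ and $\operatorname{Var}\hat b_{j,k}\le C/n$. As $\delta<\alpha$, both $\sigma$ and $n^{-\alpha/(2\alpha+1)}$ are $o(\eta)$. It follows that $\mathbb P_f(\Omega_k)\to1$ and that the risk at $f$ is at least $c\eta$, a contradiction.

The coefficient is therefore kept on $\Omega_k$ for every $k\in\mathcal K$. Under $f_0$, we have $b_{j,k}=0$. The variables $\hat b_{j,k}/\sigma$ have a common law, which tends to $\mathcal N(0,\|\psi\|_2^2/2)$ by Lindeberg's theorem. Since $\sum_k|\psi_{j,k}|\le C$,
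$$\mathbb E\|\tilde f-f_0\|_1\ge c\sum_{k\in\mathcal K}\sigma\,\mathbb P_{f_0}(\Omega_k)\ge c'2^j\sigma\ge c'\sqrt K\,n^{-\alpha/(2\alpha+1)},$$
where $c'$ does not depend on $K$. This is a contradiction when $K$ is large. $\square$

## C. PROOF OF PROPOSITION 7

We first recall what is needed about the procedure of [Sar23]. Its maximal level exceeds $j$ as soon as two observations lie within $2^{-j}$ of each other. When $2^j\ge Cn$, all the indices $k$ such that $\psi_{j,k}$ does not vanish on the sample fall into a single group, of size $\mathcal O(n)$. This holds whatever the grouping parameter. The penalty increases with that parameter, whose selected value is therefore zero.

For such $j\le n$, the set $\hat K_j$ of retained indices minimizes
$$-\sum_{k\in K}|\hat b_{j,k}|+\varrho\,\mathcal E_j(\#K),\qquad\mathcal E_j(x)=\frac xn\log\Big(e+\frac{2^{j+1}}x\Big)+\sqrt{\frac xn}+\mathcal O\Big(\sqrt{\frac{\log n}n}\Big),\tag{15}$$
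among the subsets $K$ of this group. Here $\varrho>0$ is a tuning constant. See (11) and (12) in [Sar23], and the expression of the penalty in its (58).

By assumption, $\psi(\cdot-k_i)=v_i$ on an open interval, for two integers $k_1,k_2$. Choose $x_0$ in this interval such that $(2^d-1)x_0\in\mathbb Z$ for some integer $d\ge1$. Define $f$ by
$$\mathbb P(x_0<X_1\le x_0+y)=\Big(\frac2{\log(1/y)}\Big)^\kappa,\qquad0<y\le e^{-2}.$$
It is decreasing on $(x_0,x_0+e^{-2}]$. Put $P_j=(2/(j\log2))^\kappa$ and $T_j=\varrho j\log(2)/n$.

The ratio $T_j/P_j$ is proportional to $j^{1+\kappa}/n$. We can thus choose $0<c_1<c_2$ such that it stays in a compact subset of $(|v_2|,|v_1|)$ for all $j$ in
$$\mathcal J_n=d\,\mathbb N\cap\big[c_1n^{1/(1+\kappa)},\,c_2n^{1/(1+\kappa)}\big].$$
For these $j$, the number $l_j=(2^j-1)x_0$ is an integer, and $\psi_{j,l_j+k}(y)=\psi(x_0+2^j(y-x_0)-k)$.

For every fixed $A>0$, the interval $(x_0,x_0+A2^{-j}]$ has probability $(1+o(1))P_j$. Since $nP_j\asymp n^{1/(1+\kappa)}$, Bernstein's inequality and the Borel–Cantelli lemma show that its empirical mass is also $(1+o(1))P_j$, almost surely and uniformly in $j\in\mathcal J_n$. Taking one small and one large value of $A$, we get
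$$\hat b_{j,l_j+k_i}=(v_i+o(1))P_j,\qquad i=1,2.$$
We also see that the maximal level eventually exceeds every $j\in\mathcal J_n$.

As $\kappa<1$, we have $\sqrt{n\log n}=o(j)$ on $\mathcal J_n$. Adding one index to $K$ therefore raises the penalty in (15) by $(1+o(1))T_j$, uniformly in $K$. By minimality, for large $n$, the set $\hat K_j$ contains $l_j+k_1$ and does not contain $l_j+k_2$.

Consider now
$$\chi_j=\psi_{j,l_j+k_1}/v_1-\psi_{j,l_j+k_2}/v_2.$$
This function is bounded uniformly in $j$ and vanishes outside $\{y:c2^{-j}\le|y-x_0|\le C2^{-j}\}$. These sets have bounded overlap, so $\|\sum_{j\in\mathcal J_n}\chi_j\|_\infty\le C$. By bi-orthogonality, $\int\tilde f\chi_j=(1+o(1))P_j$. Hence, almost surely for large $n$,
$$\|\tilde f\|_1\ge c\sum_{j\in\mathcal J_n}P_j\ge c'\,n^{(1-\kappa)/(1+\kappa)}.$$
Since $\|f\|_1=1$, the proposition follows. $\square$
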